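\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\srr}{\mathcal{S}(\boldsymbol{G})}
\newcommand{\Tsys}{T_{\mathrm{sys}}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Trading Minimum Distance for Service Rate in\\ Constant-Rate Codes over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region (SRR) of a coded storage system is the set of request rates that its servers can sustain. Maximum distance separable (MDS) codes tolerate the most failures, but at a fixed code rate they serve a popular object only at a bounded rate. This paper determines how much service is gained by lowering the distance of a linear $[n,k]$ code from $n-k+1$ to $n-k+1-s$. We assume that $k/n$ is bounded away from $0$ and $1$, and our codes are non-explicit and use fields of size $2^{O(n)}$. For $s=o(\sqrt{n/\log n})$, the largest total request rate that a systematic code can sustain, however it is divided among the objects, is asymptotic to $1+1/\bigl(1-(1-k/n)^{1/(s+1)}\bigr)$. More generally, one inequality decides, up to a factor $1+\varepsilon$, whether a systematic code can serve a given background load together with a surge on any bounded number of objects. A single code serves any $o(n/((s+1)^2\log n))$ scenarios that pass this test. For every growing $s\le n-k$, the optimal total rate is $s^{1-o(1)}$, whether or not the encoder is systematic, and disjoint recovery sets achieve it. In this whole range, one code has an SRR that, enlarged by a factor $s^{o(1)}$, contains the SRR of every linear $[n,k]$ code that meets the same distance requirement.
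\end{abstract}

\section{Introduction}\label{sec:intro}
The redundancy in a distributed storage system has two uses. It protects data against server failures, and it lets several groups of servers answer requests for the same object. The minimum distance $d$ of the code measures the first. The \emph{service rate region} (SRR) measures the second~\cite{Aktas}. For $k$ objects stored on $n$ servers of unit capacity, the SRR consists of the request rates $(\lambda_1,\dots,\lambda_k)$ that can be routed to recovery sets without overloading a server.

Most work on the SRR starts from a given code. There are results for simplex and MDS codes~\cite{Aktas,LS}, Hamming codes~\cite{Hamming} and Reed--Muller codes~\cite{RM}, and there are general outer bounds, several of them in terms of the dual distance~\cite{Polytope,Designs,Yadav}. Work on code design has mainly sought the fewest servers that cover a desired region~\cite{Efficient,Parameters}. Ly and Soljanin~\cite{LS} analyzed a family of MDS generator matrices through fractional matchings, and named the design of codes for a prescribed SRR as a direction for further work. Their results show the cost of the MDS property. A systematic MDS code with $n>k$ serves one object at rate at most $1+(n-1)/k$, which is less than $3$ at code rate $1/2$, however many servers there are. Other generator matrices of an MDS code can do better~\cite{Oval}, but only by a bounded factor (Theorem~\ref{thm:whole} below). A system that needs more service must therefore give up some distance.

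This paper asks how much distance must be given up. Let $s=n-k+1-d$ be the \emph{Singleton defect}, and let $\delta$ be the largest total request rate that the system sustains however it is divided among the objects. We allow all finite fields and keep $k/n$ bounded away from $0$ and $1$. For $s=o(\sqrt{n/\log n})$, we prove that the best systematic codes have
\begin{equation}\label{eq:intro}
\delta=(1+o(1))\left(1+\frac{1}{1-(1-k/n)^{1/(s+1)}}\right).
\end{equation}
At code rate $1/2$, the values for $s=0,1,2,3$ are approximately $3$, $4.41$, $5.85$ and $7.29$. If $s$ grows within this range, non-systematic encoders gain nothing to first order, and each unit of distance buys $1/\ln\frac{n}{n-k}$ units of service. Formula~\eqref{eq:intro} is a case of a design theorem that also allows background traffic. The capacity constraint for systematic MDS codes in~\cite{Aktas,LS} becomes a bound on a sum of $(s+1)$-th powers. This bound is necessary for every systematic code and, in the same range of $s$, asymptotically sufficient.

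For larger $s$, our first construction would need more parity checks than the code has. We overcome this with \emph{virtual parities}: the parity symbols of a short auxiliary code are not stored, but each can be computed from a large block of servers. This gives $\delta=s^{1-o(1)}$ for every growing $s\le n-k$. Together with an outer bound on the whole SRR, it yields a single code that is within a factor $s^{o(1)}$ of every competing linear code on every demand vector. Both constructions are probabilistic and use fields of size $2^{O(n)}$, that is, objects of $O(n)$ bits.

The closest earlier work concerns locally recoverable codes. The locality bound of Gopalan et al.~\cite{GHSY} already implies $\delta\le1+(s+1)n/k$ for systematic codes. Versions for several disjoint recovery sets appear in~\cite{WZ,Rawat,TBF}. Our converses follow their method of assembling a large set of columns of small rank. On the constructive side, Rawat et al.~\cite{Rawat} obtain about $k^{1/3-\varepsilon}$ disjoint recovery sets at a defect of order $k^{1-\varepsilon}$. Kopparty et al.~\cite{KMRS} construct locally correctable codes with $n^{o(1)}$ queries and defect $\varepsilon n$ for fixed $\varepsilon$. Those works keep recovery sets small, which the SRR model does not require. Without that requirement, we obtain $t$ disjoint recovery sets for every stored symbol at defect $t^{1+o(1)}$, independently of the length, and a defect of order $t$ is necessary.

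Section~\ref{sec:model} sets up the problem. Section~\ref{sec:outer} extends Greedy Matching to all systematic codes and proves three outer bounds. Section~\ref{sec:complete} shows how to complete prescribed parity checks to a code of small defect. Sections~\ref{sec:design} and~\ref{sec:virtual} give the two constructions. Section~\ref{sec:tradeoff} combines them with the outer bounds, and Section~\ref{sec:conclusion} states what remains open.

\section{Problem Formulation}\label{sec:model}
We write $[n]=\{1,\dots,n\}$ and $(y)^+=\max\{y,0\}$. The $j$-th standard basis vector is $\be_j$.

\subsection{Redundant Storage and the Singleton Defect}
A storage system is given by a matrix $\bG\in\F_q^{k\times n}$ of rank $k$, where $1\le k<n$. The objects form a row vector $\boldsymbol{o}\in\F_q^k$, and server $l$ stores the $l$-th symbol of the codeword $\bx=\boldsymbol{o}\bG$. The matrix is \emph{systematic} if its first $k$ columns are $\be_1,\dots,\be_k$. Its \emph{defect} is $n-k+1-d$, where $d$ is the minimum distance of its row space. MDS codes are the codes of defect zero.

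For $U\subseteq[n]$, let $\rank(U)$ be the rank of the columns indexed by $U$. The \emph{nullity} $\eta(U)=|U|-\rank(U)$ is the dimension of the space of vectors $\bu$ that are supported in $U$ and satisfy $\bG\bu=\boldsymbol{0}$. We use the following standard fact.

\begin{lemma}\label{lem:nullity}
If $\bG$ has defect at most $s$ and $\rank(U)<k$, then $\eta(U)\le s$.
\end{lemma}
\begin{proof}
Add columns to $U$, each outside the current span, until the rank is $k-1$. The resulting set has $k-1+\eta(U)$ elements, and some nonzero codeword vanishes on it. Hence $d\le n-k+1-\eta(U)$.
\end{proof}

\subsection{Recovery Sets and Service Rate Region}
A set $R\subseteq[n]$ is a \emph{recovery set} for object $j$ if its columns span $\be_j$. An \emph{allocation} assigns a weight $w(j,R)\ge0$ to each such pair. It serves the demand $\lambda_j=\sum_Rw(j,R)$, and it places the \emph{load} $\sum_j\sum_{R\ni l}w(j,R)$ on server $l$. It is \emph{valid} if all loads are at most $1$. Thus valid allocations are the fractional matchings of the recovery hypergraph~\cite{Matching,LS}. The region $\srr$ is the set of demands served by valid allocations.

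The region is convex and is closed under decreasing coordinates within $\mathbb{R}^k_{\ge0}$. It does not change if only minimal recovery sets are allowed. Following~\cite{Polytope}, put
\[
\delta(\bG)=\max\{t:\ t\be_j\in\srr\text{ for all }j\in[k]\}.
\]
By convexity, $\delta(\bG)$ is the largest $t$ such that every demand with $\sum_j\lambda_j\le t$ can be served.

\begin{definition}
For an integer $0\le s\le n-k$, let $T(n,k,s)$ be the supremum of $\delta(\bG)$ over all finite fields and all $k\times n$ generator matrices of defect at most $s$. Let $\Tsys(n,k,s)$ be the same supremum over systematic matrices.
\end{definition}

A linear code has \emph{availability} $t$ if each coordinate $l$ has $t$ pairwise disjoint \emph{repair sets}. These are sets $A\not\ni l$ such that $x_l$ is a linear function of $\bx_A$ on the code. A systematic generator matrix of such a code has $\delta\ge t+1$.

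\subsection{Background Loads and Surges}
A designer may know the usual popularity of the objects without knowing which of them will become hot.

\begin{definition}
A \emph{scenario} is a pair $(\bb,E)$ with $\bb\in[0,1]^k$ and $E>0$. For an integer $h\ge1$, its set of demands is
\[
\mathcal{D}_h(\bb,E)=\Bigl\{\bl\in\mathbb{R}^k_{\ge0}:\ \lambda_j>\beta_j\text{ for at most $h$ indices }j,\ \ \sum_{j=1}^k(\lambda_j-1)^+\le E\Bigr\}.
\]
Set $\beta_l=0$ for $k<l\le n$, and define
\begin{equation}\label{eq:Phi}
p_l=\min\Bigl\{1,\frac{1-\beta_l}{E}\Bigr\},\qquad
\Phi_s(\bb,E)=\sum_{l=1}^n(1-p_l)^{s+1}.
\end{equation}
\end{definition}
Here $\bb$ is the background load, and $E$ bounds the traffic that the hot objects cannot send to their own servers. Server $l$ can take part in at most a fraction $p_l$ of that traffic.

\subsection*{Main Notation}
\begin{itemize}
\item $s$ is an upper bound on the defect, with $0\le s\le n-k$, and $\sigma=s+1$.
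\item $\Lambda=\ln\frac{n}{n-k}$.
\item $E_s=1/(1-e^{-\Lambda/\sigma})=1/\bigl(1-(1-k/n)^{1/(s+1)}\bigr)$. It satisfies $\sigma/\Lambda\le E_s\le\sigma/\Lambda+1$.
\item $\rho\in(0,1/2]$ is a fixed constant that bounds the code rate.
\end{itemize}

\section{Greedy Matching and Three Outer Bounds}\label{sec:outer}
The results of this section hold over every finite field and at every code rate.

\subsection{Greedy Matching for Systematic Codes}
For MDS codes, it is optimal to send requests to their systematic servers first~\cite{Aktas},~\cite[Theorem~2]{LS}. The exchange argument of~\cite{LS} adapts to every systematic code.

\begin{lemma}\label{lem:greedy}
If $\bG$ is systematic, every $\bl\in\srr$ has a valid allocation with $w(j,\{j\})=\min\{\lambda_j,1\}$ for all $j\in[k]$.
\end{lemma}
\begin{proof}
Choose a valid allocation for $\bl$ that maximizes $\sum_jw(j,\{j\})$. No object $j$ uses a set that properly contains $\{j\}$, since that weight could be moved to $\{j\}$.

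Suppose that $w(j,\{j\})<\min\{\lambda_j,1\}$. Then $w(j,R')>0$ for some $R'\not\ni j$. Server $j$ is saturated, or we could move weight from $R'$ to $\{j\}$. Hence $w(i,R)>0$ for some $i\ne j$ and some $R\ni j$. The set $R''=(R\setminus\{j\})\cup R'$ recovers object $i$. Move the same small weight from $(j,R')$ to $(j,\{j\})$ and from $(i,R)$ to $(i,R'')$. No load increases. Since $R\ne\{i\}$, the maximized sum increases, a contradiction.
\end{proof}

\subsection{A Bound for Scenarios}
\begin{theorem}\label{thm:converse}
Let $\bG$ be systematic with defect at most $s$. If $\mathcal{D}_1(\bb,E)\subseteq\srr$, then
\begin{equation}\label{eq:criterion}
\Phi_s(\bb,E)\le n-k.
\end{equation}
In particular, $\delta(\bG)\le1+E_s$.
\end{theorem}
\begin{proof}
\textbf{Random recovery sets.}
Fix $j\in[k]$. Apply Lemma~\ref{lem:greedy} to the demand with $\lambda_j=1+E$ and $\lambda_l=\beta_l$ for $l\ne j$. Object $j$ saturates server $j$ and places weight $E$ on sets that avoid $j$. Those containing a server $l$ have total weight at most $1-\beta_l$. Dividing by $E$ gives a probability distribution $P_j$ on recovery sets for $j$ that avoid $j$. Under $P_j$, each server $l$ is included with probability at most $p_l$.

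\textbf{Combining $s+1$ sets.}
Start with $U=Y=\emptyset$ and repeat the following step $s+1$ times. If $[k]\subseteq U$, do nothing. Otherwise, take the least $j\in[k]\setminus U$ and draw a fresh sample $R$ from $P_j$. Add $R$ to $Y$, and add $R\cup\{j\}$ to $U$.

We claim that $|Y|\ge k$ in every outcome. The columns of $Y$ and of $U$ have the same span. If $|Y|<k$ at the end, then $\rank(U)<k$, so no step was idle. Each step added a new column $j$ that lies in the span of $R$, and therefore raised $\eta(U)$ by at least one. Thus $\eta(U)\ge s+1$, contrary to Lemma~\ref{lem:nullity}.

Given any history, a step avoids adding $l$ to $Y$ with probability at least $1-p_l$. Hence
\[
n-k\ \ge\ \mathbb{E}\bigl[n-|Y|\bigr]\ \ge\ \sum_{l=1}^n(1-p_l)^{s+1}.
\]
For the last assertion, we may assume $\delta(\bG)>1$. Take $\bb=\boldsymbol{0}$ and $E=\delta(\bG)-1$. Then~\eqref{eq:criterion} is equivalent to $E\le E_s$.
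\end{proof}

\begin{remark}
For $s=0$, condition~\eqref{eq:criterion} reads $\sum_l\min\{E,1-\beta_l\}\ge kE$. When $n\ge2k$, this is equivalent to $kE+\sum_l\beta_l\le n$. Apart from the load on the hot object's own server, this is the constraint that describes the SRR of systematic MDS codes in~\cite{Aktas} and~\cite[Theorem~4]{LS}.
\end{remark}

\subsection{Arbitrary Generator Matrices}
Without systematic servers, one recovery set need not create a linear dependency. We take several recovery sets for the same object, so that all but the first create one.

\begin{theorem}\label{thm:nonsys}
Let $\bG$ have defect at most $s$, and put $b=\lceil\sqrt{s+1}\,\rceil$. Then
\[
\delta(\bG)\le(b+1)\Bigl(1+\frac{b}{\Lambda}\Bigr).
\]
\end{theorem}
\begin{proof}
Put $t=\delta(\bG)$ and $a=b+1$. We may assume $t>a$. Starting with $U=\emptyset$, we perform $b$ rounds, stopping early if $\rank(U)=k$.

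\textbf{One round.}
Let $U_0$ be the set at the start of the round. Choose $j$ such that $\be_j$ is outside the span of $U_0$, and fix a valid allocation for $t\be_j$. For $i=1,\dots,a$, we choose a recovery set $R_i$ and a server $l_i$ as follows.

The sets that avoid $l_1,\dots,l_{i-1}$ have total weight at least $t-i+1$. Every load is at most $1$, so one of these sets contains at most a fraction $1/(t-i+1)$ of the servers outside the current $U$. Call it $R_i$ and add it to $U$. Choose $\bu_i$ supported in $R_i$ with $\bG\bu_i=\be_j$. By the choice of $j$, the support of $\bu_i$ contains a server $l_i\notin U_0$.

The vector $\bu_i$ is nonzero at $l_i$, and all later vectors vanish there. Hence no nontrivial combination of $\bu_1,\dots,\bu_a$ is supported in $U_0$. The differences $\bu_i-\bu_1$, for $2\le i\le a$, therefore give $\eta(U)\ge\eta(U_0)+b$. The round multiplies $n-|U|$ by at least
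\[
\prod_{i=1}^a\Bigl(1-\frac1{t-i+1}\Bigr)=1-\frac at.
\]

\textbf{Conclusion.}
After $b$ rounds, $\eta(U)\ge b^2>s$, so $\rank(U)=k$ by Lemma~\ref{lem:nullity}. Whether or not we stop early, we obtain $|U|\ge k$ and hence $n(1-a/t)^b\le n-k$. It follows that $\Lambda\le b\ln\frac{t}{t-a}\le\frac{ab}{t-a}$, which is the claim.
\end{proof}

\subsection{A Bound on the Whole Region}
The previous bounds use the fact that every object may become hot. The next one applies to each demand vector separately.

\begin{theorem}\label{thm:whole}
If $\bG$ has defect at most $s$, then every $\bl\in\srr$ satisfies
\[
\sum_{j=1}^k(\lambda_j-1)^+\le s+\frac{2(s+1)n}{k}.
\]
\end{theorem}
\begin{proof}
Take a valid allocation that uses only minimal recovery sets. For each minimal recovery set $R$ of object $j$, there is a vector $\bu_{j,R}$ with support exactly $R$ and $\bG\bu_{j,R}=\be_j$. Call $R$ \emph{small} if $|R|\le k/(2\sigma)$. The total load is at most $n$, so the sets that are not small have total weight at most $2\sigma n/k$.

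Let $V$ be spanned by all differences $\bu_{j,R}-\bu_{j,R'}$ with $R$ and $R'$ small. Suppose that $\sigma$ of these differences are independent. The union $U$ of their supports has $|U|\le k$ and $\eta(U)\ge\sigma$. Then $\rank(U)<k$, contrary to Lemma~\ref{lem:nullity}. Thus $\dim V\le s$, and there is a set $Z$ of at most $s$ coordinates such that restriction to $Z$ is injective on $V$.

The recovery sets that meet $Z$ have total weight at most $s$. If two small sets $R,R'$ for object $j$ avoid $Z$, then $\bu_{j,R}=\bu_{j,R'}$ and so $R=R'$. Each object therefore has at most one small set that avoids $Z$, and that set has weight at most $1$. Adding the other two contributions proves the bound.
\end{proof}

\section{Codes with Prescribed Parity Checks}\label{sec:complete}
Both constructions first specify the checks needed for service and then add generic checks for distance. This approach is familiar from locally recoverable codes~\cite{GHSY,PLK}, and Hall-type conditions on supports are familiar from constrained MDS matrices~\cite{DSY}. The version below allows arbitrary fixed linear forms in the checks, which we need in Section~\ref{sec:virtual}.

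\begin{lemma}[Completion]\label{lem:complete}
Let $L\le n-k$, and let $q\ge n2^{n+1}$ be a prime power. Suppose that $B_1,\dots,B_L\subseteq[n]$ satisfy the following conditions.
\begin{enumerate}
\item Any $s+1$ of the sets, with distinct indices, cover at least $k+L$ servers.
\item The sets have distinct representatives in $\{k+1,\dots,n\}$.
\end{enumerate}
Let $f_1,\dots,f_L$ be linear forms on $\F_q^n$. Then there are nonzero coefficients $z_{a,l}\in\F_q$ and a systematic $k\times n$ matrix of defect at most $s$ whose codewords satisfy
\begin{equation}\label{eq:checks}
\sum_{l\in B_a}z_{a,l}x_l=f_a(\bx),\qquad a\in[L].
\end{equation}
\end{lemma}
\begin{proof}
Put $B_a=[n]$ and $f_a=0$ for $L<a\le n-k$. Regard the $z_{a,l}$ as indeterminates, and let $\bH$ be the $(n-k)\times n$ matrix of the resulting homogeneous system. Join row $a$ to column $l$ when $l\in B_a$. If a set of columns can be matched to distinct rows, the corresponding minor of $\bH$ is a nonzero polynomial. Indeed, the product of the matched indeterminates has coefficient $\pm1$, whatever the forms $f_a$ are.

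Let $W$ be a set of $n-k-s$ columns, and let $\emptyset\ne W'\subseteq W$. The set $W'$ is adjacent to all of the last $n-k-L$ rows. If $|W'|>n-k-L$, then by the first condition $W'$ misses at most $s$ of the sets $B_a$, and so it has at least $n-k-s$ neighbors. In both cases $W'$ has at least $|W'|$ neighbors. Hall's theorem therefore matches $W$ to distinct rows. By the second condition, the last $n-k$ columns can also be matched to the rows.

Multiply one nonzero minor for each $W$, the determinant of the last $n-k$ columns, and all the indeterminates. The product is a nonzero polynomial of degree at most $n2^n+n^2<q$, so it is nonzero at some assignment from $\F_q$. For that assignment, $\ker\bH$ has dimension $k$ and has a systematic generator matrix. Any $n-k-s$ columns of $\bH$ are independent, so its distance is at least $n-k+1-s$.
\end{proof}

\section{Serving Prescribed Scenarios}\label{sec:design}
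We now show that~\eqref{eq:criterion} is asymptotically sufficient when $s$ is not too large. Many scenarios can be served by one code, with no further condition relating them.

\begin{theorem}[Code Design]\label{thm:design}
For every $\rho\in(0,1/2]$, $\varepsilon\in(0,1)$ and integer $h\ge1$, there is $c\in(0,1)$ with the following property. Let $\rho\le k/n\le1-\rho$. Suppose that each of the scenarios $(\bb^{(i)},E^{(i)})$, $i\in[M]$, satisfies~\eqref{eq:criterion}, and that
\begin{equation}\label{eq:budget}
M(s+1)^2\ln n\le cn.
\end{equation}
Then, over every field of size $q\ge n2^{n+1}$, there is a systematic $k\times n$ matrix $\bG$ of defect at most $s$ such that
\[
\mathcal{D}_h(\bb^{(i)},E^{(i)})\subseteq(1+\varepsilon)\,\srr\qquad\text{for all }i\in[M].
\]
\end{theorem}
\begin{proof}
\textbf{Parameters.}
Set
\[
\gamma=\frac{\varepsilon\rho}{2\sigma},\qquad
\theta=\frac{\varepsilon\rho^2}{12},\qquad
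K=\Bigl\lceil\frac{80(h+4)\sigma\ln n}{\varepsilon^2\rho}\Bigr\rceil,\qquad
m=\Bigl\lceil\frac{2K}{\gamma\theta^{h-1}}\Bigr\rceil,\qquad L=Mm.
\]
We have $m\le C_1\sigma^2\ln n$, where $C_1$ depends only on $\rho,\varepsilon,h$. Take $c=\min\{\theta^2,\theta/C_1\}$. Then~\eqref{eq:budget} gives
\begin{equation}\label{eq:small}
L\le\theta n\le n-k,\qquad \sigma\ln n\le\theta^2n,\qquad M\le n,\qquad n\ge4.
\end{equation}

\textbf{Random supports.}
Consider one scenario $(\bb,E)$, with $p_l$ as in~\eqref{eq:Phi}. By~\eqref{eq:criterion},
\[
k\le\sum_{l=1}^n\bigl(1-(1-p_l)^\sigma\bigr)\le\sigma\sum_{l=1}^np_l\le\frac{\sigma n}{E}.
\]
Thus $E\le\sigma/\rho$ and $E\gamma\le\varepsilon/2$. Define $\pi_l$ by $1-\pi_l=\max\{(1-p_l)(1-\gamma),\theta\}$. Then
\[
\gamma\le\pi_l\le1-\theta,\qquad \pi_l\le p_l+\gamma\le2/E.
\]
Since $(1-\gamma)^\sigma\le e^{-\varepsilon\rho/2}\le1-\varepsilon\rho/4$ and $n-k\ge\rho n$, we also have
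\begin{equation}\label{eq:slack}
\sum_{l=1}^n(1-\pi_l)^\sigma\le(1-\gamma)^\sigma(n-k)+\theta n\le n-k-2\theta n.
\end{equation}
For each scenario, draw $m$ subsets of $[n]$, including each server $l$ with that scenario's probability $\pi_l$. Make all choices independently, and call the resulting sets $B_1,\dots,B_L$.

\textbf{Coverage.}
Fix $\sigma$ of the sets, possibly from different scenarios. Let $\pi_{1,l},\dots,\pi_{\sigma,l}$ be their probabilities of containing $l$. By the arithmetic--geometric mean inequality and~\eqref{eq:slack}, the expected number of servers that they leave uncovered is
\[
\sum_{l=1}^n\prod_{a=1}^\sigma(1-\pi_{a,l})\le\frac1\sigma\sum_{a=1}^\sigma\sum_{l=1}^n(1-\pi_{a,l})^\sigma\le n-k-2\theta n.
\]
Different servers are covered independently. By Hoeffding's inequality, more than $n-k-\theta n$ are uncovered with probability at most $e^{-2\theta^2n}$. There are at most $n^\sigma\le e^{\theta^2n}$ choices of $\sigma$ sets. Hence, except with probability at most $e^{-\theta^2n}\le1/n$, any $\sigma$ sets cover at least $k+\theta n\ge k+L$ servers.

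\textbf{Balance.}
Fix a scenario $(\bb,E)$, a set $J\subseteq[k]$ with $|J|\le h$, and an object $j\in J$. Let $I$ consist of the indices $a$ belonging to this scenario for which $B_a\cap J=\{j\}$. The size of $I$ is binomial with mean at least $m\gamma\theta^{h-1}\ge2K$. By the Chernoff bound,
\[
\Pr[|I|<K]\le e^{-K/4}\le n^{-h-4}.
\]
Condition on a value of $I$ with $|I|\ge K$, and fix $l\in[n]\setminus J$. The number $X_l$ of indices $a\in I$ with $l\in B_a$ is binomial with parameters $|I|$ and $\pi_l$. For $\Delta=\varepsilon/(4E)$, the Chernoff bound gives
\[
\Pr\bigl[X_l\ge(\pi_l+\Delta)|I|\bigr]
\le\exp\Bigl(-\frac{|I|\Delta^2}{2\pi_l+\Delta}\Bigr)
\le\exp\Bigl(-\frac{K\varepsilon^2}{80E}\Bigr)\le n^{-h-4}.
\]
There are at most $n^{h+1}$ choices of the scenario, $J$ and $j$. The events in this step therefore have total probability at most $2/n^2$. Since $1/n+2/n^2<1$, we can fix sets for which coverage and balance both hold.

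Now add server $k+a$ to $B_a$ for each $a\in[L]$. This preserves coverage and every set $I$, and it raises each $X_l$ by at most one. As $E/K\le\varepsilon/4$, in all the cases above we have
\begin{equation}\label{eq:balance}
E\,\frac{X_l}{|I|}\le Ep_l+E\gamma+E\Delta+\frac EK\le1-\beta_l+\varepsilon.
\end{equation}

\textbf{The code and the allocation.}
Apply Lemma~\ref{lem:complete} with all $f_a=0$. The coefficients in~\eqref{eq:checks} are nonzero, so $B_a\setminus\{j\}$ recovers object $j$ for every $j\in B_a\cap[k]$.

Let $\bl\in\mathcal{D}_h(\bb,E)$ for one of the scenarios, and put $J=\{j:\lambda_j>\beta_j\}$. Every object $j$ sends $\min\{\lambda_j,1\}$ to its own server. Each $j\in J$ divides its remaining demand $(\lambda_j-1)^+$ equally among the sets $B_a\setminus\{j\}$, where $a$ ranges over its set $I$. These sets avoid $J$, so servers in $J$ have load at most $1$. A server $l\notin J$ receives at most $\beta_l$ directly. The remaining demands sum to at most $E$, so by~\eqref{eq:balance} they add at most $1-\beta_l+\varepsilon$ to its load. All loads are at most $1+\varepsilon$, and hence $\bl/(1+\varepsilon)\in\srr$.
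\end{proof}

\begin{example}
Let $n=2k$. With no background load, condition~\eqref{eq:criterion} allows $E\le2$ for $s=0$ and $E\le2+\sqrt2$ for $s=1$. With background load $1/2$ on every object, it allows $E\le3/2$ for $s=0$ and $E\le5/2$ for $s=1$. As $k\to\infty$, a single code of distance $n-k$ approaches both of the larger values.
\end{example}

\section{Virtual Parities}\label{sec:virtual}
The proof of Theorem~\ref{thm:design} uses about $(s+1)^2\log n$ independent checks, so it stops near $s=\sqrt{n/\log n}$. To go further, we use an auxiliary code in which many recovery sets arise from few independent checks. Imposing that code directly on groups of servers would create small sets of large nullity. Instead, we require each of its parity symbols to equal a generic combination of a large block of servers.

\begin{theorem}[Virtual Parities]\label{thm:virtual}
Let $k\le(1-\rho)n$ and $q\ge n2^{n+1}$. Let $\bG_0$ be a systematic $k_0\times(k_0+r)$ matrix over $\F_q$ with $r\ge1$, and let $J_1,\dots,J_M$ be subsets of $[n]$ of size $k_0$. Suppose that
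\[
k_0+r\le\frac{\rho n}4,\qquad rM\le\frac{\rho n}2,\qquad \frac{8r}{\rho}\le s\le n-k.
\]
Then there is a systematic $k\times n$ matrix $\bG$ of defect at most $s$ with the following property. For each $c\in[M]$, the set $[n]\setminus J_c$ has a partition into blocks $B_{c,1},\dots,B_{c,r}$ such that, on the code generated by $\bG$, the $i$-th parity symbol of $\bx_{J_c}\bG_0$ is a linear function of the symbols in $B_{c,i}$.

In particular, if $J_c\subseteq[k]$, then $\srr$ contains a copy of $\mathcal{S}(\bG_0)$ on the coordinates $J_c$.
\end{theorem}
\begin{proof}
\textbf{Choosing the blocks.}
Put $L=rM$. Since $L+k_0<\rho n\le n-k$, we can choose distinct servers $v_{c,i}\in\{k+1,\dots,n\}\setminus J_c$, one for each pair $(c,i)$. Place $v_{c,i}$ in $B_{c,i}$. For each $c$, assign every server outside $J_c\cup\{v_{c,1},\dots,v_{c,r}\}$ to one of $B_{c,1},\dots,B_{c,r}$ uniformly at random. Make all assignments independently.

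\textbf{Coverage.}
Fix $W\subseteq[n]$ with $|W|\ge\rho n/2$. Fix also $s+1$ block indices $(c,i)$, and let $y_c$ be the number with first coordinate $c$. In each partition, at least $\rho n/2-k_0-r\ge\rho n/4$ members of $W$ are assigned at random. The probability that $W$ misses all the chosen blocks is therefore at most
\[
\prod_{c=1}^M\Bigl(1-\frac{y_c}r\Bigr)^{\rho n/4}\le\exp\Bigl(-\frac{(s+1)\rho n}{4r}\Bigr)\le e^{-2n}.
\]
There are at most $2^n2^L\le4^n$ choices of $W$ and the indices. Since $4^ne^{-2n}<1$, we can fix partitions in which any $s+1$ blocks cover more than $n-\rho n/2\ge k+L$ servers.

\textbf{Completion.}
Both conditions of Lemma~\ref{lem:complete} hold. Apply it with $f_{c,i}(\bx)$ equal to the $i$-th parity symbol of $\bx_{J_c}\bG_0$. Equation~\eqref{eq:checks} is the required property.

For the last assertion, represent each systematic server of $\bG_0$ by the corresponding member of $J_c$, and represent its $i$-th parity server by $B_{c,i}$. These $k_0+r$ sets are disjoint, and each determines the symbol that it represents. Recovery sets of $\bG_0$ thus become recovery sets of $\bG$. In a transferred allocation, every server has the load of the one server of $\bG_0$ that it helps to represent.
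\end{proof}

The defect in Theorem~\ref{thm:virtual} depends on the number of parities in one copy of the auxiliary code, and not on the number of copies. We apply it to the multiplicity codes of Kopparty, Saraf and Yekhanin~\cite{KSY}, whose disjoint repair sets were studied by Asi and Yaakobi~\cite{AY}. The next lemma is a consequence of their construction. The Appendix proves it in the form needed here.

\begin{lemma}\label{lem:mult}
There is a constant $C_2=C_2(\rho)$ such that the following holds for all sufficiently large integers $N_0$. For some power of two $Q\le N_0$, over every finite extension of $\F_Q$, there is a linear code of length $N\le N_0$, dimension at least $(1-\rho/5)N$, and availability at least $N_0\exp\bigl(-C_2\sqrt{\ln N_0\ln\ln N_0}\bigr)$.
\end{lemma}

\begin{theorem}\label{thm:avail}
There are constants $C$ and $s_0$, depending only on $\rho$, with the following property. If $k\le(1-\rho)n$ and $s_0\le s\le n-k$, then there is a systematic $[n,k]$ code of defect at most $s$, over a field of size at most $n^22^{n+1}$, with availability at least
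\[
s\exp\bigl(-C\sqrt{\ln s\,\ln\ln s}\bigr).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:mult} with $N_0=\lfloor\rho s/8\rfloor$. Let $q$ be the least power of $Q$ that is at least $n2^{n+1}$. Since $Q\le n$, we have $q\le n^22^{n+1}$. After permuting coordinates, the code of the lemma has a systematic generator matrix $\bG_0$ over $\F_q$. Let $k_0$ be its dimension, $r$ its number of parities, and $t$ its availability. For large $s_0$ we have $t\ge1$, and hence $r\ge1$. Moreover, $r\le\rho N/5\le\rho k_0/4$.

Cover $[n]$ by $M=\lceil n/k_0\rceil\le2n/k_0$ sets of size $k_0$. Then
\[
k_0+r\le N_0\le\rho n/4,\qquad rM\le\rho n/2,\qquad 8r/\rho\le8N_0/\rho\le s,
\]
so Theorem~\ref{thm:virtual} applies. Each server $l$ lies in some $J_c$ and represents a systematic coordinate of $\bG_0$. Take the $t$ disjoint repair sets of that coordinate, and replace each of their members by the set of servers representing it. The results are $t$ disjoint repair sets for $l$. The bound on $t$ in Lemma~\ref{lem:mult} gives the claim.
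\end{proof}

\section{Characterizing the Trade-off}\label{sec:tradeoff}
Throughout this section, $\rho\le k/n\le1-\rho$ and $0\le s\le n-k$. All constants depend only on $\rho$.

\subsection{The Largest Standard Simplex}
\begin{theorem}\label{thm:main}
Let $n\to\infty$.
\begin{enumerate}
\item If $s=o(\sqrt{n/\ln n})$, which includes every fixed $s$, then
\[
\Tsys(n,k,s)=(1+o(1))\left(1+\frac1{1-(1-k/n)^{1/(s+1)}}\right).
\]
\item If $s=o(\sqrt{n/\ln n})$ and $s\to\infty$, then both $T(n,k,s)$ and $\Tsys(n,k,s)$ equal $(1+o(1))\,s/\Lambda$.
\item Whenever $s\to\infty$,
\[
s\exp\bigl(-C\sqrt{\ln s\,\ln\ln s}\bigr)\le\Tsys(n,k,s)\le T(n,k,s)\le(1+o(1))\frac s\Lambda.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:converse} gives $\Tsys\le1+E_s$. The scenario $(\boldsymbol{0},E_s)$ satisfies~\eqref{eq:criterion} with equality. Fix $\varepsilon\in(0,1)$ and take $M=h=1$. Under the hypothesis of the first part,~\eqref{eq:budget} holds for all large $n$, so Theorem~\ref{thm:design} gives $\Tsys\ge(1+E_s)/(1+\varepsilon)$. This proves the first part.

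We have $\rho\le\Lambda\le\ln(1/\rho)$. Hence, as $s\to\infty$, both $1+E_s$ and the bound of Theorem~\ref{thm:nonsys} equal $(1+o(1))s/\Lambda$. This proves the second part and the upper bound in the third. The lower bound in the third part follows from Theorem~\ref{thm:avail}.
\end{proof}

\begin{remark}\label{rem:KT}
The linear law in the second part cannot extend to $s=\Theta(n)$, by the argument of Katz and Trevisan~\cite{KT}. Suppose that $\delta(\bG)\ge\alpha n$ for a fixed $\alpha>0$, and put $r=\lfloor2/\alpha\rfloor$. In a valid allocation for $\alpha n\be_j$, sets of size at most $r$ have weight at least $\alpha n/2$. The union of a maximal disjoint family of them meets them all, so this family has at least $\alpha n/(2r)$ members. Keep each server independently with probability $(2r/(\alpha n))^{1/r}$. Each $\be_j$ is then spanned with probability at least $1-1/e$, while the expected number of servers kept is $o(n)$. This forces $k=o(n)$.
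\end{remark}

\subsection{One Code for All Demands}
\begin{theorem}\label{thm:universal}
There is a systematic $k\times n$ matrix $\bG^*$ of defect at most $s$ such that
\[
\srr\subseteq\kappa\,\mathcal{S}(\bG^*)
\]
for every $k\times n$ generator matrix $\bG$ of defect at most $s$, over every finite field. One can take $\kappa=O(1)$ if $(s+1)^2\ln n\le n$, and $\kappa=\exp\bigl(O(\sqrt{\ln s\,\ln\ln s})\bigr)$ for every $s\ge3$.
\end{theorem}
\begin{proof}
Let $\bG^*$ be systematic, and let $\bl\in\srr$. Write $\bl=\bl'+\bl''$, where $\lambda'_j=\min\{\lambda_j,1\}$. The systematic servers of $\bG^*$ serve $\bl'$. By Theorem~\ref{thm:whole}, the coordinates of $\bl''$ sum to at most $3\sigma/\rho$. By convexity, we may therefore take
\[
\kappa=1+\frac{3\sigma}{\rho\,\delta(\bG^*)}.
\]
It remains to choose $\bG^*$. When $s$ is bounded, a systematic MDS matrix gives $\kappa=O(1)$, because $\delta(\bG^*)\ge1$. For $s\ge s_0$, Theorem~\ref{thm:avail} gives the second estimate.

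Suppose that $\sigma^2\ln n\le n$. Let $c$ be the constant of Theorem~\ref{thm:design} for $\varepsilon=1/2$ and $h=1$, and put $\sigma'=\lfloor\sqrt c\,\sigma\rfloor$. If $\sigma'=0$, then $s$ is bounded. Otherwise, apply that theorem with defect bound $\sigma'-1$ and the single scenario $(\boldsymbol{0},E_{\sigma'-1})$. It gives $\delta(\bG^*)\ge2\sigma'/(3\Lambda)=\Omega(\sigma)$, and so $\kappa=O(1)$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}
For linear codes of constant rate over large fields, a Singleton defect of $s$ permits a guaranteed service rate of $s^{1-o(1)}$, and no more than $O(s)$, as $s\to\infty$. For systematic codes with $s=o(\sqrt{n/\log n})$, the inequality $\Phi_s(\bb,E)\le n-k$ gives the asymptotically exact answer, including under background load.

Three questions remain open. First, for defects of order $\sqrt{n/\log n}$ and above, we have determined the exponent of the optimal service rate but not its order. By Remark~\ref{rem:KT}, the linear law fails at the top of the range, and we do not know where the failure begins. Second, for fixed $s$, the exact limit for non-systematic encoders is undetermined. Third, it would be useful to attain these trade-offs with explicit codes over fields of polynomial size.

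\appendix[Proof of Lemma~\ref{lem:mult}]
\textbf{The code.}
Let $m\ge2$, let $\mu\le Q$ be powers of two with $Q\ge2$, and let $\F$ be a finite extension of $\F_Q$. The Hasse derivatives of $P\in\F[X_1,\dots,X_m]$ are defined by $P(a+Z)=\sum_\nu P^{(\nu)}(a)Z^\nu$, where $\nu$ ranges over multi-indices. Put $D=\mu(Q-1)-1$. Encode a polynomial of total degree at most $D$ by the symbols
\[
P^{(\nu)}(a),\qquad a\in\F_Q^m,\quad|\nu|<\mu,
\]
each regarded as a separate coordinate. The length is $N=Q^m\binom{m+\mu-1}{m}\le(Q\mu)^m$.

We use the following result of~\cite{DKSS}: for a finite set $S\subseteq\F$, the multiplicities of a nonzero polynomial of total degree at most $D$ at the points of $S^m$ sum to at most $D|S|^{m-1}$. Since $D<\mu Q$, the encoding is injective. Its rate is
\begin{equation}\label{eq:rate}
\frac1N\binom{D+m}{m}=\prod_{i=0}^{m-1}\frac{\mu(Q-1)+i}{Q(\mu+i)}
\ge\Bigl(1-\frac1Q\Bigr)^m\Bigl(1+\frac m\mu\Bigr)^{-m}
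\ge1-\frac mQ-\frac{m^2}\mu.
\end{equation}

\textbf{Repair sets.}
Fix $a\in\F_Q^m$ and a direction $b=(1,b')$ with $b'\in\F_Q^{m-1}$. Put $g(Y)=P(a+Yb)$. For $\tau\in\F_Q$,
\[
g(\tau+Y)=\sum_\nu P^{(\nu)}(a+\tau b)\,b^\nu Y^{|\nu|}.
\]
The symbols at the points $a+\tau b$ with $\tau\ne0$ therefore give the derivatives of $g$ of order less than $\mu$ at $Q-1$ points. As $\deg g<\mu(Q-1)$, they determine $g$ linearly.

For $v<\mu$, the coefficient of $Y^v$ in $g(Y)$ is $\sum_{|\nu|=v}P^{(\nu)}(a)b^\nu$. This is a polynomial in $b'$ of degree less than $\mu$, and its coefficients are the symbols $P^{(\nu)}(a)$ with $|\nu|=v$. Its values on any box $A_2\times\dots\times A_m$ with all $|A_i|=\mu$ determine it. Partition $\F_Q^{m-1}$ into $(Q/\mu)^{m-1}$ such boxes. For each box, the coordinates on the corresponding lines, with the point $a$ removed, form a repair set for every symbol at $a$. Distinct lines through $a$ meet only at $a$, so these repair sets are disjoint.

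\textbf{Parameters.}
Take $m=\lceil\sqrt{\ln N_0/\ln\ln N_0}\,\rceil$. Let $\mu$ be the least power of two that is at least $10m^2/\rho$, and let $Q$ be the largest power of two with $Q\mu\le N_0^{1/m}$. For large $N_0$, we have $m\ge2$ and $\mu\le Q\le N_0$. Then $N\le N_0$, and by~\eqref{eq:rate} the rate is at least $1-\rho/5$. Finally, the availability is at least
\[
\Bigl(\frac Q\mu\Bigr)^{m-1}\ge\frac{N_0^{1-1/m}}{(2\mu^2)^{m-1}}\ge N_0\exp\bigl(-C_2\sqrt{\ln N_0\ln\ln N_0}\bigr)
\]
for a constant $C_2$ that depends only on $\rho$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Aktas}
M.~Akta\c{s}, G.~Joshi, S.~Kadhe, F.~Kazemi, and E.~Soljanin, ``Service rate region: A new aspect of coded distributed system design,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~12, pp.~7940--7963, 2021.

\bibitem{LS}
H.~Ly and E.~Soljanin, ``Service rate regions of MDS codes and fractional matchings in quasi-uniform hypergraphs,'' arXiv:2504.17244, 2025.

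\bibitem{Hamming}
P.~Choudhary and M.~Bhaintwal, ``The service rate region of Hamming codes,'' arXiv:2509.22898, 2025.

\bibitem{RM}
H.~Ly, E.~Soljanin, and V.~Lalitha, ``On the service rate region of Reed--Muller codes,'' arXiv:2501.13105, 2025.

\bibitem{Polytope}
G.~N. Alfarano, A.~B. K{\i}l{\i}\c{c}, A.~Ravagnani, and E.~Soljanin, ``The service rate region polytope,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~8, no.~3, pp.~553--582, 2024.

\bibitem{Designs}
H.~Ly and E.~Soljanin, ``Maximal achievable service rates of codes and connections to combinatorial designs,'' arXiv:2506.16983, 2025.

\bibitem{Yadav}
M.~Yadav, P.~Choudhary, and M.~Bhaintwal, ``Bounds on the service rates of linear codes and their connections to combinatorial designs,'' arXiv:2610.26683, 2026.

\bibitem{Efficient}
F.~Kazemi, S.~Kurz, E.~Soljanin, and A.~Sprintson, ``Efficient storage schemes for desired service rate regions,'' arXiv:2010.12614, 2020.

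\bibitem{Parameters}
A.~B. K{\i}l{\i}\c{c}, A.~Ravagnani, and E.~Soljanin, ``On the parameters of codes for data access,'' arXiv:2407.01229, 2024.

\bibitem{Oval}
A.~Di~Giusto, A.~Ravagnani, and E.~Soljanin, ``The oval strikes back,'' arXiv:2601.16628, 2026.

\bibitem{GHSY}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin, ``On the locality of codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, 2012.

\bibitem{WZ}
A.~Wang and Z.~Zhang, ``Repair locality with multiple erasure tolerance,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{Rawat}
A.~S. Rawat, D.~S. Papailiopoulos, A.~G. Dimakis, and S.~Vishwanath, ``Locality and availability in distributed storage,'' arXiv:1402.2011, 2014.

\bibitem{TBF}
I.~Tamo, A.~Barg, and A.~Frolov, ``Bounds on the parameters of locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.

\bibitem{KMRS}
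S.~Kopparty, O.~Meir, N.~Ron-Zewi, and S.~Saraf, ``High-rate locally correctable and locally testable codes with sub-polynomial query complexity,'' \emph{J. ACM}, vol.~64, no.~2, 2017.

\bibitem{Matching}
F.~Kazemi, E.~Karimi, E.~Soljanin, and A.~Sprintson, ``A combinatorial view of the service rates of codes problem, its equivalence to fractional matching and its connection with batch codes,'' in \emph{Proc. IEEE ISIT}, 2020, pp.~646--651.

\bibitem{PLK}
N.~Prakash, V.~Lalitha, and P.~V. Kumar, ``Codes with locality for two erasures,'' in \emph{Proc. IEEE ISIT}, 2014.

\bibitem{DSY}
S.~H. Dau, W.~Song, and C.~Yuen, ``On the existence of MDS codes over small fields with constrained generator matrices,'' in \emph{Proc. IEEE ISIT}, 2014.

\bibitem{KSY}
S.~Kopparty, S.~Saraf, and S.~Yekhanin, ``High-rate codes with sublinear-time decoding,'' \emph{J. ACM}, vol.~61, no.~5, 2014.

\bibitem{AY}
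H.~Asi and E.~Yaakobi, ``Nearly optimal constructions of PIR and batch codes,'' arXiv:1701.07206, 2017.

\bibitem{KT}
J.~Katz and L.~Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. ACM STOC}, 2000.

\bibitem{DKSS}
Z.~Dvir, S.~Kopparty, S.~Saraf, and M.~Sudan, ``Extensions to the method of multiplicities, with applications to Kakeya sets and mergers,'' \emph{SIAM J. Comput.}, vol.~42, no.~6, 2013.

\end{thebibliography}
\end{document}
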